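# Tails and Averages of the Cramér–Rao Bound for Low-Rank Decomposition of Random Three-Way Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Cramér–Rao bound (CRB) of a rank-$F$, $I\times J\times K$ PARAFAC model is often averaged over random factor matrices, although it is an unbounded function of them. This paper asks when such averages exist, and how the tail of the CRB depends on which matrices are known. For independent real or complex Gaussian factors and $F\ge2$, we study the tail exponent, or diversity order, $d$ of the CRB for the rank-one terms. If the first two matrices are known, then $d=\min(I+J-2,\,IJ-F+1)$. If $K\ge F+J-2$, then $d=\min(J-1,\,I(J-1)-F+2)$ when only the second is known, and $d=\min(I-1,\,J-1,\,(I-1)(J-1)-F+2)$ when none is. Each formula applies whenever it is positive. For all formats with $256\le I\le J\le K$ and ranks up to a small absolute fraction of $IJ$, the blind order lies between $cI/\log J$ and $I-1$. In particular, large $n\times n\times n$ arrays have a finite mean CRB up to rank $cn^2$.**

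***Index Terms*—Cramér–Rao bound, diversity order, Khatri–Rao product, random matrices, tensor decomposition.**

## I. Introduction

Parallel factor (PARAFAC) analysis separates more sources than any one dimension of a data array could resolve. In direct-sequence code-division multiple access (DS-CDMA), the three factor matrices hold the antenna responses, the spreading codes, and the symbols [2]. Liu and Sidiropoulos [1] derived the CRB for this model and proposed it as a design tool. In one experiment they averaged the CRB over 1000 random draws, with and without knowledge of the second matrix, and concluded that this knowledge often helps little.

That experiment raises a question about rare draws. The CRB is infinite for some factor matrices, and the probability of falling near them decides whether the average converges. The same probability is the outage probability of the bound at high signal-to-noise ratio (SNR). What is its exponent, and does knowing a matrix change it?

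The closest work concerns the condition number of the decomposition [4], whose square is a normalized CRB; see [3] for related scale-free bounds. For real Gaussian factors in the blind model, Breiding and Vannieuwenhoven [5] proved that moments of order $\min(I,J,K)-1$ and higher are infinite. They gave evidence that the mean is finite when all dimensions are at least three. Lower bounds on the tail appear in [6], and [7] treats a different distribution, placed on the array itself. Least singular values of random Khatri–Rao products are bounded in [8]–[10], but not with the exact exponent at zero. We know of no earlier proof of a finite mean at ranks quadratic in the dimensions.

Our first contribution is the exact exponent for the Khatri–Rao product. The second is the exact exponent for blind and known-code reception when the third dimension is long. Known codes can then raise the exponent from $I-1$ to $J-1$. The third contribution dispenses with the long dimension. It bounds the exponent within a logarithmic factor, for large dimensions and ranks within a constant factor of the largest possible. The finite-mean question of [5] is thereby answered in two ranges, though not in general.

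The proofs borrow the exponent calculus of Zheng and Tse [11] and the use of stratified nets for least singular values [12]. Exponents for products of Gaussian matrices were computed in [13]. The intersection bound in Appendix B is a robust form of the subspace-design property of [14].

Section II defines the model, Section III states the results, and Section IV interprets them. Section V treats the long-dimension case, and Section VI concludes. The two longer proofs are in the Appendices. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbb F,\ \beta$ | $\mathbb R$ with $\beta=1$, or $\mathbb C$ with $\beta=2$ |
| $a_f,\ A_R$ | column $f$ of $A$; the columns indexed by $R$ |
| $\bar A$ | $A$ with its columns scaled to unit length |
| $\otimes,\ \odot$ | Kronecker and Khatri–Rao products |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $s_k(Z)$ | $k$th largest singular value |
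| $\sigma_{\min}(Z)$ | minimum of $\lVert Zx\rVert$ over unit $x$ |
| $\Pi_Z$ | projector onto the orthogonal complement of $Z$, or of its range |
| $\lesssim,\ O(\cdot)$ | bounds with constants depending only on the dimensions and rank |

## II. Random Low-Rank Modeling

We observe
$$X=\sum_{f=1}^F a_f\otimes b_f\otimes c_f+N,\tag{1}$$
where $N$ is white Gaussian noise of variance $\sigma^2$. The matrices $A$, $B$, $C$ have $I$, $J$, $K$ rows and independent standard Gaussian entries in $\mathbb F$. Throughout, $F\ge2$, and $I,J\ge2$ unless stated otherwise. As in [1], the CRB treats each draw as a deterministic unknown.

The normalization in [1] divides by squared moduli of individual entries, and such weights have no mean even for one user. We instead use the CRB for the rank-one terms, which needs no scaling convention. Put
$$T_f=\begin{cases}\mathbb F^I\otimes b_f+a_f\otimes\mathbb F^J,&\text{blind},\\ \mathbb F^I\otimes b_f,& B\text{ known},\\ \operatorname{span}(a_f\otimes b_f),&A,B\text{ known}.\end{cases}$$
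The derivatives of the $f$th term with respect to its unknowns span
$$U_f=T_f\otimes c_f+a_f\otimes b_f\otimes\mathbb F^K.$$
Let $Q$ concatenate orthonormal bases of $U_1,\dots,U_F$. In these coordinates the CRB is $\sigma^2(Q^{\mathrm H}Q)^{-1}$, while a user alone has CRB $\sigma^2$ times the identity. Define $\kappa$ by
$$\frac1\kappa=\sigma_{\min}(Q)=\min\Big\{\Big\|\sum_fu_f\Big\|:\ u_f\in U_f,\ \sum_f\|u_f\|^2=1\Big\}.\tag{2}$$
Then $\kappa^2$ is the largest factor by which interference inflates the CRB, and the trace of the CRB is comparable to $\sigma^2\kappa^2$. In the blind case, $\kappa$ is the condition number of [4]. It depends only on the directions of the columns.

### A. Diversity Order

*Definition 1:* For a random variable $Y\ge0$, let
$$\operatorname{ord}Y=\sup\{s\ge0:\ \mathrm E\,Y^{-\beta s}<\infty\}.$$
The *diversity order* of (1) is $d=\operatorname{ord}(1/\kappa)$.

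We use these elementary facts.

- If $\mathrm P(Y\le\epsilon)\lesssim\epsilon^{\beta s}$ up to powers of $\log(1/\epsilon)$, then $\operatorname{ord}Y\ge s$. If $\operatorname{ord}Y>s$, that bound holds. If $\mathrm P(Y\le\epsilon)\gtrsim\epsilon^{\beta s}$ for small $\epsilon$, then $\mathrm E\,Y^{-\beta s}=\infty$.
- A finite minimum, or a product of independent variables, has order at least the smallest order involved. For any product, Hölder's inequality gives $1/\operatorname{ord}(YY')\le1/\operatorname{ord}Y+1/\operatorname{ord}Y'$.
- Project a uniform unit vector onto a proper subspace of dimension $k$. The result has a uniform direction and an independent length, which is at most $\epsilon$ with probability comparable to $\epsilon^{\beta k}$.
- An $n\times k$ matrix of independent uniform unit columns, $k\le n$, has $\operatorname{ord}\sigma_{\min}\ge n-k+1$. To see this, apply the previous fact to the distance of each column from the span of the others.

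## III. Roadmap of Results

When $A$ and $B$ are known, $1/\kappa=\sigma_{\min}(\bar A\odot\bar B)$ for every $K$. This case underlies the others.

*Theorem 1 (Two known matrices):* Let $I,J\ge1$ and $2\le F\le IJ$, and put
$$d_2=\min(I+J-2,\ IJ-F+1).$$
For all small $\epsilon$,
$$\epsilon^{\beta d_2}\lesssim\mathrm P\big(\sigma_{\min}(\bar A\odot\bar B)\le\epsilon\big)\lesssim\epsilon^{\beta d_2}\big(\log\tfrac1\epsilon\big)^{O(1)}.$$
Thus $d=d_2$.

*Theorem 2 (One long dimension):* Define
$$d_*=\begin{cases}\min\big(I-1,\ J-1,\ (I-1)(J-1)-F+2\big),&\text{blind},\\ \min\big(J-1,\ I(J-1)-F+2\big),&B\text{ known}.\end{cases}$$
If $d_*\le0$, then $\kappa=\infty$. Otherwise:

1. For every $K$, $\mathrm P(\kappa\ge t)\gtrsim t^{-\beta d_*}$ for large $t$, so $d\le d_*$.
2. For $K\ge F$, $d\ge\min(d_*,\,K-F+1)$.

In particular, if $K\ge F+d_*-1$, then $d=d_*$ and $\mathrm P(\kappa\ge t)=t^{-\beta d_*+o(1)}$.

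*Corollary 1:* Let $K>F$. For complex data, the mean CRB is finite if and only if

- $\min(I,J)\ge3$ and $F\le(I-1)(J-1)$, in the blind case;
- $J\ge3$ and $F\le I(J-1)$, when $B$ is known;
- $F<IJ$, when $A$ and $B$ are known.

For real data, the same conditions characterize $\mathrm E\,\kappa<\infty$.

The next result allows $F$ to be far larger than all three dimensions.

*Theorem 3 (Comparable or unequal dimensions):* There is an absolute constant $c_0>0$ with the following property. If $I\le J\le K$ and $2\le F\le\lfloor I/256\rfloor\lfloor J/64\rfloor$, then the blind diversity order satisfies
$$c_0\,\frac{I}{\log J}\le d\le I-1.$$

Knowing a matrix shrinks the spaces in (2), so the lower bound also holds for informed receivers. By Theorem 2, the blind CRB is infinite for $F>(I-1)(J-1)+1$. The rank range in Theorem 3 is therefore optimal up to an absolute factor.

## IV. Discussion and Illustration of Results

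For complex data under the exactness condition of Theorem 2, the probability that the CRB misses a fixed accuracy target is $\mathrm{SNR}^{-d+o(1)}$. The table evaluates $d$ for $F=10$ users and $K\ge24$ symbols.

| Antennas $I$ | Chips $J$ | Blind | Codes known | $A$ and $B$ known |
|---|---|---|---|---|
| 3 | 16 | 2 | 15 | 17 |
| 16 | 16 | 15 | 15 | 30 |

With few antennas, knowing the codes changes the outage exponent drastically. With equal dimensions and moderate load, it does not change the exponent at all, which agrees with the observation in [1].

The mechanism is simple. A blind receiver is singular when two users have parallel antenna responses, or parallel codes. These events have codimensions $I-1$ and $J-1$. Knowing the codes removes the first singularity and leaves the second. Near full load, a third singularity, which involves all users, takes over.

The experiment in [1] has $I=J=K=6$ and $F=4$. Theorem 2 gives $3\le d\le5$ for both receivers there. For complex data, our normalized CRB thus has a finite mean and variance in that setting.

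The threshold $(I-1)(J-1)+1$ for a generically finite blind CRB with $K\ge F$ is classical [15]. The bound $(I-1)(J-1)$ is known from generic uniqueness of complex arrays with one long dimension [16]. Corollary 1 shows that the latter also governs averaging. At $F=(I-1)(J-1)+1<K$, almost every draw has a finite CRB, yet the Monte Carlo average diverges.

Finally, Theorem 3 shows that $n\times n\times n$ arrays of rank up to $cn^2$ have finite CRB moments of all orders up to $cn/\log n$. This holds in both fields, for an absolute $c>0$ and all large $n$.

## V. Khatri–Rao Conditions for a Finite CRB

Theorem 2 of [1] requires $A\odot B$ to have full column rank for uniqueness. A finite CRB requires more: the rank must survive when any one user is projected out. In this section all columns of $A,B,C$ have unit length, and the receiver is blind or knows $B$. Let
$$Z_f=\big[\Pi_{T_f}(a_g\otimes b_g)\big]_{g\ne f},\qquad \zeta=\min_f\sigma_{\min}(Z_f).$$

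*Lemma 1:* We always have $1/\kappa\le\zeta$. If $K\ge F$, then $1/\kappa\gtrsim\zeta\,\sigma_{\min}(C)$.

*Proof:* Choose $f$ and a unit vector $x$ with $\|Z_fx\|=\zeta$. For $g\ne f$, set $u_g=x_g\,a_g\otimes b_g\otimes c_f\in U_g$. Let $u_f=-\tau\otimes c_f$, where $\tau$ is the projection of $\sum_{g\ne f}x_g\,a_g\otimes b_g$ onto $T_f$. Then $\|\sum_gu_g\|=\zeta$ and $\sum_g\|u_g\|^2\ge1$. This proves the first claim.

For the second, assume $\zeta\sigma_{\min}(C)>0$ and put $M=A\odot B$. Projecting $Mx$ off $T_f$ bounds all entries of $x$ except $x_f$. Doing this for two values of $f$ gives $\sigma_{\min}(M)\gtrsim\zeta$.

Write any $u_f\in U_f$ as $\tau_f\otimes c_f+a_f\otimes b_f\otimes w_f$, with $\tau_f\in T_f$ orthogonal to $a_f\otimes b_f$. As an $IJ\times K$ matrix, the sum of the $u_f$ is
$$E=[\tau_1,\dots,\tau_F]\,C^{\mathrm T}+MW^{\mathrm T}.\tag{3}$$
Let $V=(C^{\mathrm T})^\dagger$ have columns $v_f$, and put $\eta=\|E\|/(\zeta\sigma_{\min}(C))$. Then
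$$Ev_f=\tau_f+M(W^{\mathrm T}v_f).$$
Projecting off $T_f$ shows that all entries of $W^{\mathrm T}v_f$ but the $f$th are $O(\eta)$. Hence $\tau_f+(W^{\mathrm T}v_f)_f\,a_f\otimes b_f$ is $O(\eta)$, and by orthogonality so is each of its two terms. Therefore $\tau_f$ and $W^{\mathrm T}VC^{\mathrm T}$ are $O(\eta)$.

The matrix $P_0=\mathrm{Id}-VC^{\mathrm T}$ is an orthogonal projector, and $EP_0=MW^{\mathrm T}P_0$. Thus $W^{\mathrm T}P_0=O(\|E\|/\zeta)=O(\eta)$. It follows that every $u_f$ is $O(\eta)$. ■

*Proof of Theorem 2:* Condition on $a_f$ and $b_f$. In the blind case, $\Pi_{T_f}=\Pi_{a_f}\otimes\Pi_{b_f}$. So $Z_f$ is a Khatri–Rao product with $F-1$ columns and factor dimensions $I-1$ and $J-1$. With $B$ known, $\Pi_{T_f}=\mathrm{Id}\otimes\Pi_{b_f}$, and the dimensions are $I$ and $J-1$. If $d_*\le0$, there are too many columns for independence, and $\zeta=0$.

Assume $d_*\ge1$, and let $\lambda\le1$ be the smallest column length of $Z_f$. It is independent of $\bar Z_f$, and
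$$\lambda\,\sigma_{\min}(\bar Z_f)\le\sigma_{\min}(Z_f)\le\min\big(\lambda,\ \sigma_{\min}(\bar Z_f)\big).\tag{4}$$
The order of $\lambda$ is $\min(I-1,J-1)$ in the blind case and $J-1$ with $B$ known. For $F=2$ this is $d_*$, and $\sigma_{\min}(\bar Z_f)=1$. For $F\ge3$, Theorem 1 gives $\sigma_{\min}(\bar Z_f)$ the respective orders
$$\min\big(I+J-4,\ (I-1)(J-1)-F+2\big),\qquad \min\big(I+J-3,\ I(J-1)-F+2\big).$$
The first entry in each minimum is at least the order of $\lambda$. In the blind case this uses $\max(I,J)\ge3$, which follows from $F\ge3$ and $d_*\ge1$.

Now (4) yields $\operatorname{ord}\zeta\ge d_*$ and $\mathrm P(\zeta\le\epsilon)\gtrsim\epsilon^{\beta d_*}$. For $K\ge F$, the variable $\sigma_{\min}(C)$ is independent of $\zeta$ and has order at least $K-F+1$. Lemma 1 completes the proof. ■

*Proof of Corollary 1:* In both fields the claim concerns $\mathrm E\,\kappa^\beta$. Since $K-F+1\ge2$, this is finite if the relevant exponent, $d_*$ or $d_2$, is at least two. It is infinite if that exponent is at most one. The listed conditions say that the exponent is at least two. ■

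## VI. Conclusion

The tail of the PARAFAC CRB has an explicit exponent when two factor matrices are known, and also when the remaining dimension is long. Knowledge of one matrix can change this exponent greatly. At ranks up to a small fraction of the maximum, the exponent is within a logarithmic factor of the smallest dimension, once that dimension is large. We have not found the exact blind exponent for $K<F+d_*-1$, and the constants in Theorem 3 are not optimized. It remains open whether the logarithm there can be removed, and whether the mean is finite at all identifiable ranks when every dimension is at least three.

## Appendix A: Proof of Theorem 1

By symmetry, assume $I\le J$. Put $L=\log(1/\epsilon)$, and let $L$ be large.

*Step 1: Discretization.* The event that all columns of $B$ have length in $[1,2]$ has positive probability and is independent of $(\bar A,\bar B)$. On this event, $\sigma_{\min}(\bar A\odot\bar B)\le\epsilon$ gives a vector $x$ with
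$$\|\bar A\operatorname{diag}(x)B^{\mathrm T}\|\lesssim\epsilon,\tag{5}$$
whose entry of largest modulus equals 1. One term alone cannot be this small, so a second entry has modulus $\gtrsim1$.

Round the real and imaginary parts of all entries but the unit one toward zero, to multiples of $\epsilon$. These properties are preserved. It therefore suffices to sum the probability of (5) over such grid vectors, with $B$ Gaussian and unrestricted.

*Step 2: Fourier transform.* Let $G$ be an independent standard Gaussian $I\times J$ matrix, with singular values $s_1\ge\dots\ge s_I$. For every fixed $Z$,
$$e^{-\beta\|Z\|^2/2}=\mathrm E_G\exp\big(\mathrm i\beta\operatorname{Re}\operatorname{tr}G^{\mathrm H}Z\big).$$
Apply this to $Z=\bar A\operatorname{diag}(x)B^{\mathrm T}/\epsilon$, and average over $B$ and $\bar A$. The probability of (5) is at most a constant times
$$\mathrm E_G\prod_f\psi(|x_f|/\epsilon),\qquad\psi(\lambda)=\mathrm E_{\bar a}\,e^{-\beta\lambda^2\|G^{\mathrm H}\bar a\|^2/2}.$$
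We have
$$\psi(\lambda)\le e^{-\beta\lambda^2s_I^2/2},\qquad\psi(\lambda)\lesssim\prod_{k=1}^I\max(1,\lambda s_k)^{-\beta}.\tag{6}$$
The first bound is immediate. For the second, write $\bar a=a/\|a\|$ with $a$ Gaussian, and restrict to the independent event $\|a\|\le1$. There $\|G^{\mathrm H}\bar a\|\ge\|G^{\mathrm H}a\|$, and the Gaussian integral over $a$ equals $\prod_k(1+\lambda^2s_k^2)^{-\beta/2}$.

Apply the first bound to the unit entry of $x$. The region $s_I>L\epsilon$ contributes at most $e^{-\beta L^2/2}$ per grid vector, which is negligible even after summation. We may thus assume $s_I\le L\epsilon$.

*Step 3: Summation over scales.* With $\log_+=\max(\log,0)$, define
$$\ell_f=\log_+(|x_f|/\epsilon),\qquad\alpha_k=\min\big(L,\log_+(1/s_k)\big).$$
For $0<y<L$, let $n(y)$ count the $\ell_f$ exceeding $y$, and let $r(y)$ count the $\alpha_k$ below $y$. Fix the position of the unit entry and the integer parts of all $\ell_f$ and $\alpha_k$. There are $L^{O(1)}$ such classes. Within a class, each integral below varies by $O(1)$, and three estimates hold.

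First, the number of grid vectors is
$$\lesssim e^{\beta(\sum_f\ell_f-L)}=\exp\Big(\beta\int_0^L(n-1)\,dy\Big).$$

Second, by (6),
$$\prod_f\psi(|x_f|/\epsilon)\lesssim\exp\Big(-\beta\sum_{f,k}\max(\ell_f-\alpha_k,0)\Big)=\exp\Big(-\beta\int_0^Lnr\,dy\Big).$$

Third, the joint density of the ordered $s_k$ is proportional to
$$\prod_ks_k^{\beta(J-I+1)-1}e^{-\beta s_k^2/2}\prod_{k<l}(s_k^2-s_l^2)^\beta$$
(see [17]). Bounding $s_k^2-s_l^2$ by $s_k^2$ shows that the class has probability
$$\lesssim\exp\Big(-\beta\sum_k(I+J-2k+1)\alpha_k\Big)=\exp\Big(-\beta\int_0^L(I-r)(J-r)\,dy\Big).$$

Multiplying, the class contributes at most a constant times $\exp(-\beta\int_0^L\phi\,dy)$, where
$$\phi=(I-r)(J-r)+n(r-1)+1.$$
Outside an interval of length $O(\log L)$, Step 1 gives $n\ge2$ and Step 2 gives $r\le I-1$. If $r=0$, then $\phi\ge IJ-F+1$. If $1\le r\le I-1$, then
$$\phi\ge(I-r)+(J-r)-1+2(r-1)+1=I+J-2.$$
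On the exceptional interval $\phi$ is bounded, which costs a factor $L^{O(1)}$. This proves the upper bound.

*Step 4: Lower bound.* With probability $\gtrsim\epsilon^{\beta(I+J-2)}$, both $\bar a_1,\bar a_2$ and $\bar b_1,\bar b_2$ agree to within $\epsilon/2$, up to unit scalars. Then $\sigma_{\min}\le\epsilon$.

It remains to treat $k=IJ-F+1<I+J-2$, in which case $F-2\ge(I-1)(J-1)$. Rank-one matrices span the whole matrix space. Generic ones are therefore independent until they span it.

Condition on the first $F-1$ columns of $A\odot B$. Their span $S$ almost surely has codimension $k$. The map $(a,b)\mapsto\Pi_S(a\otimes b)$ vanishes at $(a_1,b_1)$. Its derivative there is onto $S^\perp$, because the other $F-2$ columns span the quotient of $\mathbb F^{IJ}$ by $\mathbb F^I\otimes b_1+a_1\otimes\mathbb F^J$. By the implicit function theorem,
$$\liminf_{\epsilon\to0}\epsilon^{-\beta k}\,\mathrm P\big(\|\Pi_S(\bar a_F\otimes\bar b_F)\|\le\epsilon\mid S\big)>0$$
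almost surely. The event in question forces $\sigma_{\min}\le\epsilon$, and Fatou's lemma finishes the proof. ■

## Appendix B: Proof of Theorem 3

The upper bound is part of Theorem 2. For the lower bound, we pass to a thinner array, show that few users can share a small subspace, and take a union bound over $C$.

### A. Reduction to a Subarray

Put
$$m=\lfloor I/256\rfloor,\qquad p=4m,\qquad q=\lfloor J/64\rfloor\ge p.$$
Cover the array by finitely many $p\times q\times K$ subarrays, with condition numbers $\kappa_\nu$. Restriction to a subarray maps $U_f$ into the corresponding space of that subarray. Hence (2) gives $\kappa^2\le\sum_\nu\kappa_\nu^2$, and it suffices to treat one subarray.

Adding users cannot decrease $\kappa$, so we round $F$ up to a multiple of $m^2$. From now on $A$ and $B$ have $p$ and $q$ rows and unit columns, $C$ is Gaussian, and
$$F\le2mq,\qquad K\ge64q.\tag{7}$$

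Arrange the users in $m\times m$ squares, and call each row and each column of a square a *group*. There are $2F/m\le4q$ groups. Each user $f$ lies in two groups $R$ and $R'$, with $R\cap R'=\{f\}$. Let $\xi\le1$ be the least value of $\sigma_{\min}$ among all the matrices
$$A_{R\cup R'},\qquad B_{R\cup R'},\qquad\big[\Pi_{A_R}a_g\otimes\Pi_{B_R}b_g\big]_{g\notin R},$$
where $R$ in the last one ranges over all groups.

The first two have order at least $p-2m+2$. The last is a Khatri–Rao product with factor dimensions $p-m$ and $q-m$, and $(p-m)(q-m)\ge F$. Theorem 1 and the argument for (4) give it order at least $m$. Thus
$$\operatorname{ord}\xi\ge m.\tag{8}$$

### B. Few Users Share a Small Subspace

Fix $A$ and $B$ with $\xi>0$. No implied constant below depends on them. Put $M=A\odot B$ and $P=\Pi_M$.

Let $T_f^\circ$ be the orthogonal complement of $a_f\otimes b_f$ in $T_f$. Its dimension is at most $2q$. Its elements have the form
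$$\tau_f=y_f\otimes b_f+a_f\otimes z_f,\qquad y_f\perp a_f,\quad z_f\perp b_f.$$
For a group $R$ containing $f$, set $S_R\tau_f=(\Pi_{A_R}y_f,\ \Pi_{B_R}z_f)$. We claim that
$$\sum_{f\in R}\|S_R\tau_f\|\lesssim\xi^{-2}\Big\|\sum_{f\in R}P\tau_f\Big\|,\tag{9}$$
$$\|\tau_f\|\lesssim\xi^{-1}\big(\|S_R\tau_f\|+\|S_{R'}\tau_f\|\big).\tag{10}$$

For (9), write $e=\sum_{f\in R}P\tau_f=\sum_{f\in R}\tau_f+Mx$. Applying $\Pi_{A_R}\otimes\Pi_{B_R}$ shows that the entries of $x$ outside $R$ are $O(\|e\|/\xi)$. Remove their terms and apply $\Pi_{A_R}\otimes\mathrm{Id}$. This gives
$$\Big\|\sum_{f\in R}\Pi_{A_R}y_f\otimes b_f\Big\|\lesssim\|e\|/\xi.$$
Since $\sigma_{\min}(B_R)\ge\xi$, the bound on each $\Pi_{A_R}y_f$ follows. The $z_f$ are treated symmetrically.

For (10), write $y_f=A_Rv+e=A_{R'}v'+e'$, with $e=\Pi_{A_R}y_f$ and $e'=\Pi_{A_{R'}}y_f$. Subtract the two expressions and use $\sigma_{\min}(A_{R\cup R'})\ge\xi$. All entries of $v$ except that of $f$ are then $O((\|e\|+\|e'\|)/\xi)$. Because $y_f\perp a_f$, the same bound holds for $y_f$. Again $z_f$ is symmetric.

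Taking only one $\tau_f$ nonzero in (9) and using (10), we get
$$\|P\tau_f\|\gtrsim\xi^3\|\tau_f\|.\tag{11}$$
From now on, let $0<h\le c_1\xi^3$, where $c_1$ is small enough in terms of the dimensions and rank.

*Lemma 2:* Let $H\subset\mathbb F^{pq}$ have dimension at most $r$. Suppose that subspaces $H_f\subset T_f^\circ$ satisfy $\|\Pi_HP\tau_f\|\le h\|\tau_f\|$ for all $\tau_f\in H_f$. Then $\sum_f\dim H_f\le4qr$.

*Proof:* Restrict $S_R$ to $H_f$. Let $H_{f,R}$ be spanned by its right singular vectors with singular value at least $c_2\xi$. If $c_2$ is small, (10) shows that the orthogonal complements of $H_{f,R}$ and $H_{f,R'}$ in $H_f$ meet only in zero. Hence
$$\dim H_f\le\dim H_{f,R}+\dim H_{f,R'}.$$

Fix a group $R$, take $\tau_f\in H_{f,R}$ for $f\in R$, and put $e=\sum_{f\in R}P\tau_f$. By (9), $\sum_f\|\tau_f\|\lesssim\xi^{-3}\|e\|$. If $e\perp H$, then also $\|e\|\le h\sum_f\|\tau_f\|$, which forces every $\tau_f$ to vanish. Projecting $e$ onto $H$ thus maps $\bigoplus_{f\in R}H_{f,R}$ injectively into $H$. So these dimensions sum to at most $r$. Sum over the at most $4q$ groups. ■

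For $\tau=(\tau_f)\in\bigoplus_fT_f^\circ$, define $\Theta(\tau)=[P\tau_1,\dots,P\tau_F]$.

*Lemma 3:* The set $\{\tau:\|\tau\|\le1,\ s_{r+1}(\Theta(\tau))\le h^2\}$ can be covered by $O(h^{-8\beta qr})$ balls of radius $O(h)$.

*Proof:* Take a best approximation of $\Theta(\tau)$ of rank at most $r$, and choose a basis of maximal volume among its columns. By Cramer's rule, its other columns are combinations of these with coefficients of modulus at most one. Thus every column of $\Theta(\tau)$ is within $O(h^2)$ of such a combination of at most $r$ chosen columns of $\Theta(\tau)$.

Round the chosen $\tau_f$ to $h^2$-nets of the unit balls of $T_f^\circ$. There are $O(h^{-4\beta qr})$ outcomes, including the choice of indices. Each outcome determines a space $H$, spanned by the images under $P$ of the rounded vectors. It satisfies $\|\Pi_HP\tau_f\|\lesssim h^2$ for every $f$.

Let $H_f$ be spanned by the right singular vectors of $\Pi_HP$ on $T_f^\circ$ with singular value at most $h$. Then $\tau_f$ is within $O(h)$ of $H_f$. By Lemma 2, an $h$-net of the unit ball of $\bigoplus_fH_f$ needs $O(h^{-4\beta qr})$ points. Multiply the two counts. ■

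### C. Union Bound Over the Third Matrix

Let
$$Y=\min_{\|\tau\|=1}\|\Theta(\tau)C^{\mathrm T}\|.$$
For a unit $\tau$, let $r_j$ be the number of singular values of $\Theta(\tau)$ exceeding $h^j$. Put $\rho_n=r_1+\dots+r_n$. By (11), $r_1\ge1$.

Let $N_0$ be the least positive even integer with $2^{N_0/2}\ge(N_0+1)F$. It is at most an absolute multiple of $\log F$. Some even $N$ with $2\le N\le N_0$ satisfies
$$\rho_{N+1}\le2\rho_{N-1}.\tag{12}$$
Otherwise $\rho_{N_0+1}>2^{N_0/2}\ge(N_0+1)F$, which is impossible.

Fix such an $N$ and the values $r_1,\dots,r_{N+1}$. There are $O(1)$ choices. Let $\mathcal X$ be the set of unit vectors with these values. We cover $\mathcal X$ by successively smaller balls centered in $\mathcal X$, starting with one ball of radius 2.

Suppose the current radius is $C_jh^j$, where $C_j\ge2$ and $0\le j<N$. If $\tau\in\mathcal X$ lies in the ball centered at $\tau'$, then
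$$\|\tau-\tau'\|\le C_jh^j,\qquad s_{2r_{j+2}+1}\big(\Theta(\tau-\tau')\big)\le2h^{j+2}.$$
Apply Lemma 3 to $(\tau-\tau')/(C_jh^j)$, with $r=2r_{j+2}$. The part of $\mathcal X$ in this ball is covered by $O(h^{-16\beta qr_{j+2}})$ balls of radius $O(h^{j+1})$. Doubling the radius lets us center them in $\mathcal X$.

After $N$ steps the radius is $O(h^N)$. By (7) and (12), the number of balls is
$$\lesssim h^{-16\beta q\rho_{N+1}}\le h^{-\beta K\rho_{N-1}/2}.\tag{13}$$

Put $\Lambda=\log(1/h)$. The event $\|C\|>\Lambda$ has probability smaller than any fixed power of $h$, up to a constant. Off this event, $\|\Theta(\tau)C^{\mathrm T}\|\le h^{N_0}$ for some $\tau\in\mathcal X$ implies $\|\Theta(\tau')C^{\mathrm T}\|\lesssim\Lambda h^N$ at one of the centers. The $K$ columns of $\Theta(\tau')C^{\mathrm T}$ are independent Gaussian vectors. For a fixed center, the probability is therefore
$$\lesssim\prod_k\min\Big(1,\frac{\Lambda h^N}{s_k(\Theta(\tau'))}\Big)^{\beta K}\le\Lambda^{O(1)}h^{\beta K\rho_{N-1}}.$$
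The last step holds because $s_k>h^j$ whenever $k\le r_j$.

Multiply by (13) and use $\rho_{N-1}\ge1$. Uniformly over $A,B$ with $h\le c_1\xi^3$, we obtain
$$\mathrm P\big(Y\le h^{N_0}\mid A,B\big)\lesssim\Lambda^{O(1)}h^{\beta K/2}.$$
By (8), $\mathrm P(c_1\xi^3<h)\lesssim h^{\beta m/4}$. Hence $\mathrm P(Y\le h^{N_0})\lesssim h^{\beta m/4}$, and
$$\operatorname{ord}Y\ge\frac{m}{4N_0}.$$

### D. Completion of the Proof

Write $\sum_fu_f$ as the matrix $E$ in (3). Then $PE=\Theta(\tau)C^{\mathrm T}$, so $\|\tau\|\le\|E\|/Y$. Equation (3) also gives
$$\|W\|\le\frac{\|E\|+\|C\|\,\|\tau\|}{\sigma_{\min}(M)}.$$
Therefore
$$\frac1\kappa\gtrsim\frac{\sigma_{\min}(M)\,\min(1,Y)}{1+\|C\|}.$$
Theorem 1 and (7) give $\operatorname{ord}\sigma_{\min}(M)\ge m$, and $\|C\|$ has all moments. Hölder's inequality yields
$$d\ge\frac{m}{4N_0+1}.$$
Since $m\ge I/512$ and $F\le J^2$, this is at least $c_0I/\log J$. ■
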